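# Counting States: How Many Values a Variable Needs to Hide Causal Orientations

Claude

*Autonomous unpublished manuscript*

Under **adjacency faithfulness**, the conservative PC algorithm (CPC) marks the triples that it cannot orient. Lee and Kocaoglu show that some of these marks can be removed. We ask about the ambiguity that no algorithm can remove: **how many states must the variables have for a given set of DAGs to be indistinguishable?** The answer is a local invariant related to orthogonal representations of graphs.

- For positive distributions, it is the exact threshold for every extended pattern on a triangle-free skeleton, and for every set of DAGs on a skeleton with no 3- or 4-cycles.
- On an arbitrary skeleton, with zero probabilities allowed, it is the exact number of states that a given variable needs for all acyclic orientations to be indistinguishable, when the other variables are unrestricted.
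- For arbitrary sets of DAGs on arbitrary skeletons, with zero probabilities allowed, that number is uncomputable.

## Fundamentals of Orientation Ambiguity

- **Variables.** The skeleton $H$ has no isolated vertices, and $N(v)$ is the set of neighbors of $v$. Variable $X_v$ has a finite number $r_v\ge2$ of states. A distribution is **positive** if every joint state has positive probability.
- **Fitting.** A DAG $G$ **fits** $P$ if
  - $P$ is Markov to $G$, and
  - adjacent variables are dependent given every set of other variables.
- **Indistinguishability.** Any fitting DAG could be the true one, so a procedure that is sound under these two assumptions must keep it.
- **Extended patterns** [Ramsey et al.'06]. An e-pattern consists of a skeleton, some arrows and some marked triples. It **represents** the DAGs with that skeleton and those arrows in which every unshielded collider is a collider or a marked triple of the pattern.
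- **Pairing.** Take two independent systems on the same vertices, and give each vertex the pair of its two variables.
  - If both systems are Markov to $G$, so is the paired system.
  - A conditional dependence in either system persists in the paired system.

### Example (A ternary variable hides a collider)

Let $a,c\in\{\pm1\}$, $b\in\{0,1,2\}$, $\eta_1=(1,-1,0)$ and $\eta_2=(1,1,-2)$. For small $\varepsilon>0$, put

$$P(a,b,c)=\tfrac1{12}\,(1+\varepsilon a\eta_1(b))(1+\varepsilon c\eta_2(b)).$$

Then $A\perp\!\!\!\perp C$ and $A\perp\!\!\!\perp C\mid B$. All four orientations of $A-B-C$ fit.

## CPC, RCPC and Earlier Work

- CPC returns an e-pattern that represents the true DAG [Ramsey et al.'06]. Its authors note that all orientations of a triple can fit.
- The revised algorithm RCPC [Lee & Kocaoglu] resolves further triples. Neither algorithm uses the numbers of states.
- Under faithfulness, two DAGs are indistinguishable exactly when they share their skeleton and unshielded colliders [Verma & Pearl'90].
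- In the example above, $B$ cannot be binary. This is the classical weak, or singleton, transitivity property [Pearl'88]. It underlies the faithfulness results of [Becker et al.'00] and [Sadeghi'17], and it is the closest earlier result we know. We pass from one triple and two states to whole graphs and arbitrary numbers of states.
- The independences implied by two arbitrary DAGs are undecidable [Li'24]. Theorem 3 is a reduction from this result.

## Ambiguity Is Not Free

Suppose $X_a$ is dependent on $X_v$. Then there is a mean-zero function $f_a$ for which

$$\varphi_a=E[f_a(X_a)\mid X_v]\neq0 .$$

Let $I$ be a nonempty set of such variables. If they are mutually independent, both marginally and given $X_v$, then

$$E\prod_{a\in I}\varphi_a(X_v)=E\prod_{a\in I}f_a(X_a)=0. \tag{0}$$

So the state space of $X_v$ must carry nonzero functions whose products average to zero.

## Sources of Ambiguity

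Let $\Delta$ be a simplicial complex, that is, a finite family of finite sets (faces) closed under taking subsets.

**Contrast system.** A contrast system for $\Delta$ on $r$ states consists of a positive probability vector $\pi$ on those states and a nonzero real function $\varphi_u$ for each vertex $u$ of $\Delta$, such that

$$E_\pi\prod_{u\in I}\varphi_u=0\qquad\text{for every nonempty face } I .$$

The **state number** $s(\Delta)$ is the least such $r$. Splitting a state gives a system for every larger $r$. When $\Delta$ is a full simplex, these are the multiplicative systems of [Alexits'61].

For a graph $K$, let $\chi(K)$ be its chromatic number. Its **orthogonal rank** $\xi(K)$ is the least $d$ for which the vertices can be assigned nonzero vectors in $\mathbb R^d$, with orthogonal vectors at adjacent vertices (compare [Lovász'79]).

**Lemma 1.** Let $K$ be the graph on the vertices of $\Delta$ whose edges are the two-element faces. Then

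$$\xi(K)+1\le s(\Delta)\le\chi(K)+1 .$$

The first inequality is an equality if no face has more than two elements. In particular, $s(\Delta)$ exceeds the size of every face.

*Proof.* The mean-zero functions on $r$ states form a Euclidean space of dimension $r-1$. The conditions for faces of size at most two say exactly that the $\varphi_u$ are an orthogonal representation of $K$ in this space. This proves both claims about $\xi$.

For the upper bound, take $\pi$ uniform on $\{0,\dots,k\}$. The **Helmert contrast** $\eta_j$, for $1\le j\le k$, equals $1$ below $j$, equals $-j$ at $j$, and vanishes above $j$. It has mean zero, and $\eta_i\eta_j=\eta_i$ for $i<j$. So every nonempty product of distinct Helmert contrasts has mean zero. Color $K$ properly with $k=\chi(K)$ colors, and assign $\eta_j$ to the vertices of color $j$. ∎

**Lemma 2.** Suppose each $\pi_v$ is a positive probability vector, and $P_\varepsilon$ are distributions with

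$$P_\varepsilon(x)=\prod_v\pi_v(x_v)\Big(1+\varepsilon\sum_{uv\in H}k_{uv}(x_u,x_v)+O(\varepsilon^2)\Big).$$

Suppose each $k_{uv}$ is nonzero and has mean zero in each argument. Then for small $\varepsilon>0$, adjacent variables are dependent given every set.

*Proof.* The marginal on $S\cup\{u,v\}$ has the same form, with the sum restricted to edges inside that set. So each log odds ratio of $X_u,X_v$ given $x_S$ equals $\varepsilon$ times a double difference of $k_{uv}$, up to $O(\varepsilon^2)$. A nonzero, doubly centered matrix has a nonzero double difference. There are finitely many choices of $u,v,S$. ∎

## State Counts for a Set of DAGs

Let $\mathcal S$ be a nonempty set of acyclic orientations of $H$.

- An edge is **disputed** if both of its orientations occur in $\mathcal S$.
- $F_v$ is the set of vertices that are parents of $v$ in every member.
- $I_v(G)=\mathrm{pa}_G(v)\setminus F_v$ is the set of disputed parents of $v$ in $G$.
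- $\Delta_v$ consists of all subsets of the sets $I_v(G)\cup\{*\}$ with $G\in\mathcal S$. The symbol $*$ stands for all of $F_v$, and is omitted if $F_v=\emptyset$.

**Theorem 1.**

a) If $r_v\ge s(\Delta_v)$ for every $v$, then some positive distribution with these state counts is fitted by every member of $\mathcal S$.

b) Conversely, suppose every member fits a positive distribution. Then $r_v\ge s(\Delta_v)$ for every $v$, provided that
   - I. $H$ has no 3-cycle and no 4-cycle, or
   - II. $H$ has no 3-cycle, and $\mathcal S$ is the set of DAGs represented by an e-pattern.

*Proof of a).* Take a contrast system $(\pi_v,\varphi_{v,\cdot})$ for $\Delta_v$ on $r_v$ states, and a nonzero function $\psi_v$ with mean zero under $\pi_v$. Put

$$P(x)=\prod_v\pi_v(x_v)\Big(1+\varepsilon\varphi_{v,*}(x_v)\sum_{u\in F_v}\psi_u(x_u)\Big)\prod_{uv\text{ disputed}}\big(1+\varepsilon\varphi_{v,u}(x_v)\varphi_{u,v}(x_u)\big).$$

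Given $G\in\mathcal S$, assign the factor of each disputed edge to its head. By the definition of a contrast system, the product of the factors at $v$ sums to $1$ over $x_v$. So for small $\varepsilon$, $P$ is a positive distribution that factorizes along $G$. Lemma 2 gives adjacency faithfulness. ∎

*Proof of b).* Write $p_G^v=P(x_v\mid x_{\mathrm{pa}_G(v)})$, and call one state of each variable $0$. Every function of $x$ is uniquely a sum of terms $\theta_T(x_T)$, each of which vanishes when any of its arguments is $0$ [Besag'74]. Let $\theta_T^{G,v}$ be the terms of $\log p_G^v$.

**Step 1: The interactions do not depend on the DAG.** We claim the following for $|T|\ge2$.

- If $T$ is an edge, its term at its head is the same for all members.
- If $T$ is not an edge at $v$, then $\theta_T^{G,v}$ is the same for all members. It therefore vanishes unless $T\subseteq F_v\cup\{v\}$.

*Case I.* The sum $\sum_v\theta_T^{G,v}$ is a term of $\log P$, so it does not depend on $G$. Since there are no triangles, an edge lies in $\{w\}\cup\mathrm{pa}_G(w)$ only when $w$ is its head. Any other $T\subseteq\{v\}\cup N(v)$ contains two nonadjacent vertices whose only common neighbor is $v$. So in every member, only $v$ can contribute to its term. The claim follows.

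*Case II.* We first show that any two members $G,G'$ are joined by single edge reversals within $\mathcal S$. Take topological orders $\sigma,\sigma'$ of them. In $\sigma$, move the last vertex of $\sigma'$ to the end by adjacent swaps. Then move the second-last vertex of $\sigma'$ to its place, and so on.

At every stage, a vertex that has been placed or is moving has a subset of its parents in $G'$. Every other vertex has a subset of its parents in $G$. So no forbidden collider appears. Only pairs on which $\sigma$ and $\sigma'$ disagree are swapped, so the arrows of the pattern are kept.

Now suppose two members differ only in the edge $uv$. Let $A$ and $B$ be the other parents of $u$ and of $v$. Canceling the common factors in the two factorizations gives

$$\frac{P(x_v\mid x_B,x_u)}{P(x_v\mid x_B)}=\frac{P(x_u\mid x_A,x_v)}{P(x_u\mid x_A)} .$$

There are no triangles, so $A\cap B=\emptyset$, and both sides depend only on $(x_u,x_v)$. The reversal therefore moves the $\{u,v\}$ term from one end to the other, and changes no other term with $|T|\ge2$. The claim follows.

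**Step 2: A common form.** By Step 1,

$$p_G^v=\pi_v^G(x_v)\;c_v(x_v,x_{F_v})\;\frac{\prod_{u\in I_v(G)}g_{uv}(x_u,x_v)}{\prod_{u\in\mathrm{pa}_G(v)}m^G_{vu}(x_u)} . \tag{1}$$

Here all functions are positive, and:

- $c_v$ and $g_{uv}$ do not depend on $G$, and they equal $1$ when at most one argument is nonzero;
- the two ends of a disputed edge use the same function $g_{uv}$;
- $m^G_{vu}(0)=1$, and $\pi_v^G$ is the distribution of $X_v$ given that all its parents in $G$ are $0$.

For $u\in F_v$, let $g_{uv}$ denote $c_v$ with the other parents set to $0$.

Let $J\subseteq I_v(G)$ and $u\in\mathrm{pa}_G(v)\setminus J$. In (1), set the remaining parents to $0$ and sum over $x_v$:

$$\sum_{x_v}\pi_v^G(x_v)\,g_{uv}(x_u,x_v)\prod_{w\in J}g_{wv}(x_w,x_v)=m^G_{vu}(x_u)\prod_{w\in J}m^G_{vw}(x_w). \tag{2}$$

For $J=\emptyset$, this says that $m^G_{vu}$ is an average of $g_{uv}$ over $x_v$. Next, set every variable except $X_v$ to $0$ in $P=\prod_w p_G^w$. Writing $\mathrm{ch}$ for children, we get

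$$\pi_v^G(x_v)\propto P(x_v,0)\prod_{w\in\mathrm{ch}_G(v)}m^G_{wv}(x_v). \tag{3}$$

Thus the functions $m$ play the role of messages in belief propagation [Pearl'88].

**Step 3: The messages do not depend on the DAG.** Suppose $u\to v$ in both $G$ and $G'$. We show that $m^G_{vu}=m^{G'}_{vu}$, by induction on $v$ in reverse topological order of $G$. Put

$$J=\mathrm{ch}_{G'}(v)\setminus\mathrm{ch}_G(v)\subseteq I_v(G),\qquad J'=\mathrm{ch}_{G}(v)\setminus\mathrm{ch}_{G'}(v)\subseteq I_v(G').$$

Neither set contains $u$. The messages from common children agree by induction, so (3) gives

$$\pi_v^G\prod_{w\in J}m^{G'}_{wv}\;\propto\;\pi_v^{G'}\prod_{w\in J'}m^{G}_{wv}.$$

Multiply both sides by $g_{uv}(x_u,x_v)$ and sum over $x_v$. Each message shown is an average of $g_{wv}$ over $x_w$. So by (2), the left side becomes a constant multiple of $m^G_{vu}(x_u)$, and the right side a constant multiple of $m^{G'}_{vu}(x_u)$. Both messages equal $1$ at $0$, so they are equal. From now on we omit their superscript.

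**Step 4: Read off a contrast system.** Fix $v$. Every neighbor outside $F_v$ is a child of $v$ in some member, so we can define a probability vector

$$\pi(x_v)\propto P(x_v,0)\prod_{w\in N(v)\setminus F_v}m_{wv}(x_v).$$

For each disputed edge $uv$, and for $*$, put

$$h_u(x_u,x_v)=\frac{\lambda_u\,g_{uv}(x_u,x_v)}{m_{uv}(x_v)\,m_{vu}(x_u)},\qquad h_*(x_{F_v},x_v)=\frac{c_v(x_v,x_{F_v})}{\prod_{u\in F_v}m_{vu}(x_u)} .$$

Since $m_{uv}$ is an average of $g_{uv}$ over $x_u$, some positive combination of the functions $h_u(x_u,\cdot)$ is constant. Choose $\lambda_u>0$ so that the constant $1$ is a convex combination of them. Note also that $h_*(0,\cdot)=1$. None of these objects depends on $G$.

By (1) and (3), there is a constant $\kappa_G$ with

$$p_G^v=\kappa_G\,\pi\,h_*\prod_{u\in I_v(G)}h_u .$$

Hence $E_\pi[h_*\prod_u h_u]=1/\kappa_G$ for all values of the parents. We may replace any of the factors by $1$, by averaging over $x_u$ or by setting $x_{F_v}=0$. Replacing all of them shows that $\kappa_G=1$. So every subproduct has mean $1$.

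By adjacency faithfulness, each $h_u$ depends on $x_u$. Fix a value for which $\varphi_u=h_u(x_u,\cdot)-1$ is nonzero. Do the same for $*$ when $F_v\ne\emptyset$. For a nonempty face $I$ of $\Delta_v$, expanding the product gives

$$E_\pi\prod_{u\in I}\varphi_u=\sum_{J\subseteq I}(-1)^{|I\setminus J|}=0 .$$

This is a contrast system on $r_v$ states. ∎

**Corollary 1.** Let $G,G'$ share a skeleton with no 3- or 4-cycles. They fit a common positive distribution with state counts $(r_v)$ if and only if, for every $v$,

$$r_v\;\ge\;1+\max\big(|\mathrm{pa}_G(v)\setminus\mathrm{pa}_{G'}(v)|,\;|\mathrm{pa}_{G'}(v)\setminus\mathrm{pa}_G(v)|\big)+\mathbf 1\big[\mathrm{pa}_G(v)\cap\mathrm{pa}_{G'}(v)\ne\emptyset\big].$$

*Proof.* The two faces that generate $\Delta_v$ share at most $*$. So the chromatic number in Lemma 1 equals the size of the larger face, and the two bounds coincide. ∎

For positive distributions, the results so far have three consequences.

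- When all $r_v=2$, the condition of Corollary 1 says that $G$ and $G'$ have the same colliders. On these skeletons, **the Verma–Pearl criterion is the binary case of the formula.**
- On the same skeletons, any fitting DAG misses at most $r_v-1$ true parents of $v$ and adds at most $r_v-1$ false ones.
- Suppose the variables are binary and the true DAG fits and is triangle-free. If the output of CPC or RCPC represents two inequivalent DAGs, it also represents a DAG that violates the Markov condition. Indeed, a disputed collider gives some $\Delta_v$ a face of size two.

## State Counts for Total Ambiguity

Call $P$ **totally ambiguous** on $H$ if every acyclic orientation of $H$ fits it. Then CPC marks every unshielded triple, and no sound rule can remove a mark or orient an edge.

In this section $H$ is arbitrary. Let $\mathrm{Ind}_v$ be the complex of subsets of $N(v)$ that are independent in $H$.

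**Theorem 2.** Allow zero probabilities.

a) If $P$ is totally ambiguous on $H$, then $r_v\ge s(\mathrm{Ind}_v)$ for every $v$.

b) For every independent set $W$ of $H$, some totally ambiguous $P$ has $r_v=s(\mathrm{Ind}_v)$ for all $v\in W$. In particular, the bound in a) is exact at each single vertex of every graph.

c) Suppose the edges of $H$ are covered by cliques, with each $v$ in at most $r_v-1$ of them. Then some positive, totally ambiguous $P$ has state counts $(r_v)$.

*Proof.* a) Let $\pi$ be the distribution of $X_v$ on its support. Choose $\varphi_a$ as in (0) for each $a\in N(v)$. Let $I\in\mathrm{Ind}_v$ be nonempty. An order that begins with $I$ shows that its variables are mutually independent. An order that begins with $v$ and then $I$ shows the same given $X_v$. By (0), we have a contrast system.

For b) and c) we use the following criterion:

> If every marginal $P_S$ is a product of functions on cliques of $H[S]$, then $P$ is Markov to every acyclic orientation of $H$.

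To see this, let $S$ consist of a vertex and its predecessors in a topological order. Its neighbors in $S$ are its parents, so the factorization makes it independent of its other predecessors given them.

b) For each $v\in W$ we build a system on $\{v\}\cup N(v)$, with constants at all other vertices. Take an optimal contrast system $(\pi,\varphi)$ for $\mathrm{Ind}_v$, scaled so that every $|\varphi_a|<1$.

- Draw $X_v$ from $\pi$.
- For each edge inside $N(v)$, toss an independent fair coin that selects one endpoint.
- Call $a\in N(v)$ **active** if it is selected by all the coins at $a$. The active vertices always form an independent set.
- Given $X_v$ and the coins, draw independent signs $\sigma_a\in\{\pm1\}$. The mean of $\sigma_a$ is $\varphi_a(X_v)$ if $a$ is active, and $0$ otherwise.
- The variable at $a$ records $\sigma_a$ and the coins at $a$.

For $S\subseteq N(v)$, the marginal on $S\cup\{v\}$ is proportional to

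$$\pi(x_v)\prod_{ab\in H[S]}\mathbf 1[a,b\text{ agree on their coin}]\;\prod_{a\in S}\big(1+\sigma_a\varphi_a(x_v)\mathbf 1[a\text{ active}]\big).$$

This is a product over vertices and edges, because the variable at $a$ determines whether $a$ is active. When the recorded coins agree, the active vertices form a face of $\mathrm{Ind}_v$. So summing over $x_v$ removes the last product. The criterion therefore holds for marginals with and without $v$.

Next, fix $a\in N(v)$ and a conditioning set $S$. Take an outcome in which $a$ is active, and condition on its values of $X_S$ and of the coins at $a$. Every state of $X_v$ remains possible. Given that state, $\sigma_a$ has mean $\varphi_a(x_v)$, which is not constant. So $X_v$ and $X_a$ are dependent given $X_S$.

Pair these systems over $v\in W$. For each edge that misses $W$, also pair in a fair bit shared by its two endpoints. Such a bit satisfies the criterion and keeps its endpoints dependent given every set. Since $W$ is independent, its vertices receive no extra coordinates.

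c) At each $v$, take the uniform distribution and assign distinct Helmert contrasts $\eta_{v,Q}$ to the covering cliques $Q$ that contain $v$. Put

$$P(x)=\prod_v\frac1{r_v}\;\prod_Q\Big(1+\varepsilon\sum_{\{u,v\}\subseteq Q}\eta_{u,Q}(x_u)\,\eta_{v,Q}(x_v)\Big).$$

The factor of $Q$ is affine in $\eta_{v,Q}$, and products of distinct contrasts have mean zero. So summing over $x_v$ deletes from each factor the terms that involve $v$. Hence $P$ sums to $1$, and $P_S$ has the same form with cliques $Q\cap S$. The criterion applies.

Finally, $k_{uv}=\sum_{Q\ni u,v}\eta_{u,Q}\,\eta_{v,Q}$ is nonzero, because the contrasts are linearly independent. Lemma 2 completes the proof. ∎

**Corollary 2.** Suppose no neighborhood in $H$ contains an induced path or cycle on four vertices. Then total ambiguity is possible with state counts $(r_v)$ if and only if each $r_v$ exceeds the number of maximal cliques containing $v$. For triangle-free $H$, the condition is

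$$r_v\ge\deg(v)+1\quad\text{for every }v .$$

*Proof.* In a graph with no induced four-vertex path or cycle, the independence number equals the number of maximal cliques [Golumbic'78]. Apply this to $H[N(v)]$. Necessity follows from Theorem 2a and Lemma 1. Sufficiency follows from Theorem 2c, using all maximal cliques. ∎

**Corollary 3.** Let $H$ be the random graph $G(n,1/2)$. With probability tending to $1$, the least $r$ for which $r$-state variables can be totally ambiguous on $H$ is $\Theta(n/\log n)$.

*Proof.* We use two results, each of which holds with probability tending to $1$.

- Every real matrix with nonzero diagonal and zeros at the nonadjacent pairs of $G(m,1/2)$ has rank $\Omega(m/\log m)$ [Alon et al.'20].
- The edges of $G(n,1/2)$ can be covered by cliques with each vertex in $O(n/\log n)$ of them [Guo et al.'23].

The neighborhood of a fixed vertex is a random graph on about $n/2$ vertices. Apply the first result to the Gram matrix of the contrasts from Theorem 2a, which has rank below $r$. The second result and Theorem 2c give the upper bound. ∎

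## No Formula Covers Every Case

Theorem 1b restricts the skeleton, and Theorem 2 fixes the set of DAGs. Without any restriction, the threshold cannot be computed.

**Theorem 3.** Allow zero probabilities. Given four acyclic orientations of a bipartite graph and a vertex $\ell$ of degree two, it is undecidable whether all four fit some finite distribution in which $X_\ell$ is binary. Three states at $\ell$ always suffice.

*Proof.* The last sentence follows from Theorem 2c, with the edges as cliques.

By [Li'24, Theorem 2], the following problem is undecidable. Given DAGs $D_1,D_2$ on $V$ and distinct $a,b,c\in V$, does every finite distribution that is Markov to both satisfy $a\perp\!\!\!\perp b\mid c$?

Add two vertices $y,z$, and define four DAGs on $V^+=V\cup\{y,z\}$.

- In $D_1$ and $D_2$, give $y$ the parents $a,c$, and give $z$ the parents $b,c$.
- $D_3$ is a complete DAG whose order begins with $y,c$, with the edge $y\to c$ deleted.
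- $D_4$ is a complete DAG whose order begins with $y,z$.

For each $x\in V^+$ and $k\le4$, create a vertex $x^k$ adjacent to $x$ and to $\mathrm{pa}_{D_k}(x)$. These are the only edges of the skeleton, so it is bipartite. The orientation $G_j$ has the arrows

$$\mathrm{pa}_{D_k}(x)\to x^k\ \text{ for all }k,\qquad x^j\to x,\qquad x\to x^k\ \text{ for }k\ne j .$$

It is acyclic, because the $x^k$ with $k\ne j$ are sinks and the rest follows the order of $D_j$. Let $\ell=z^4$, whose neighbors are $y$ and $z$.

*Suppose the implication holds,* and all four $G_j$ fit a distribution. Summing out the new vertices shows that its marginal on $V^+$ is Markov to every $D_j$. Hence $a\perp\!\!\!\perp b\mid c$, and $D_1$ gives $y\perp\!\!\!\perp z\mid c$. Since $D_3$ gives $y\perp\!\!\!\perp c$, we obtain $y\perp\!\!\!\perp z$. Also, $G_4$ gives $y\perp\!\!\!\perp z\mid\ell$. By (0) and Lemma 1, $X_\ell$ is not binary.

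*Suppose the implication fails* for some distribution. Choose $f(a,c)$ and $g(b,c)$ with mean zero given $c$ and with $E[fg]=1$. Given $V$, draw independent signs $y,z$ with means $\varepsilon f$ and $\varepsilon g$. The result is Markov to all four $D_k$, and $E[z\mid y]=\varepsilon^2y$.

Write each kernel $P(x\mid\mathrm{pa}_{D_k}(x))$ as a composition of two kernels through $x^k$, as follows.

- For $x\in V$, let $x^k$ be a copy of $x$.
- Let $\ell$ be a sign, with $E[\ell\mid y]=\varepsilon y$ and $E[z\mid\ell]=\varepsilon\ell$.
- In the other cases with $x\in\{y,z\}$, let $x^k$ be a sign with twice the conditional mean of $x$, and let $E[x\mid x^k]=x^k/2$. These kernels are positive for small $\varepsilon$.

Given $V^+$, draw each $x^k$ independently from its posterior given $x$ and $\mathrm{pa}_{D_k}(x)$. Multiplying the $D_j$ factorization by these posteriors gives a factorization along $G_j$. Pair in a shared fair bit on every edge that is not at $\ell$.

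It remains to check adjacency faithfulness at $\ell$. Given all other variables, $\ell$ has mean $\varepsilon(y+z)/(1+\varepsilon^2)$. Given all variables other than $y,z,\ell$, each of the four sign pairs $(y,z)$ is possible. So for every conditioning set $S$, the quantity $y+E[z\mid y,x_S]$ differs between $y=1$ and $y=-1$. Thus $\ell$ and $y$ are dependent given $S$. The same argument applies to $z$. ∎

## Example 1 (Application of Theorem 1)

Take the cycle $A-B-C-D-A$ with no arrows. Mark the triples centered at $B$ and $D$, and leave those at $A$ and $C$ as non-colliders. CPC returns this pattern from the independences in the second example of [Lee & Kocaoglu].

- Every edge is disputed.
- $\Delta_B$ and $\Delta_D$ contain the face $\{A,C\}$.
- $\Delta_A$ and $\Delta_C$ have no face of size two.

So all represented DAGs can fit one positive distribution exactly when $r_B,r_D\ge3$. If $B$ or $D$ is binary, then for any positive distribution this output must contain a DAG that can be refuted.

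## Example 2 (Short cycles must be excluded in Corollary 1)

On the same cycle, take signs $a,b,c,d$ and small $\varepsilon>0$, with

$$P\propto(1+\varepsilon ab)(1+\varepsilon bc)(1+\varepsilon cd)(1-\varepsilon da).$$

Summing over $b,d$ leaves a multiple of $(1+\varepsilon^2ac)(1-\varepsilon^2ac)$, which is constant. So $A\perp\!\!\!\perp C$, and likewise $B\perp\!\!\!\perp D$. Each pair is also independent given the other pair.

By Lemma 2, the DAG with sources $A,C$ and its reverse both fit. The variables are binary, although the formula would demand three states. The formula also fails for two opposite orders of a triangle, which are Markov equivalent.

## Example 3 (Application of Theorem 2)

Let $K$ be any triangle-free graph. Form $H$ by joining a new vertex $v$ to every vertex of the complement of $K$. By Theorem 2 and Lemma 1, total ambiguity needs exactly $\xi(K)+1$ states at $v$.

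This can be exponentially smaller than any clique cover gives. Let $5$ divide $n$, and let $K$ join the vectors of $\{\pm1\}^n$ at Hamming distance $4n/5$.

- Three pairwise distances sum to at most $2n$, so $K$ is triangle-free.
- Appending the coordinate $\sqrt{3n/5}$ makes adjacent vectors orthogonal. So $n+2$ states suffice at $v$.
- A binary code that avoids this even distance has at most $(2-\delta)^n$ words, for a constant $\delta>0$ [Frankl & Rödl'87]. So covering $N(v)$ takes exponentially many cliques.

Two questions remain open. We do not know whether positivity is needed in Theorem 1b. We also do not know whether the minima in Theorem 2 can be attained at all vertices at once on every skeleton.

## Reference

G. Alexits. *Convergence Problems of Orthogonal Series.* Pergamon, 1961.

N. Alon, I. Balla, L. Gishboliner, A. Mond and F. Mousset. "The minrank of random graphs over arbitrary fields." Israel Journal of Mathematics, 2020.

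A. Becker, D. Geiger and C. Meek. "Perfect tree-like Markovian distributions." UAI, 2000.

J. Besag. "Spatial interaction and the statistical analysis of lattice systems." Journal of the Royal Statistical Society B, 1974.

P. Frankl and V. Rödl. "Forbidden intersections." Transactions of the AMS, 1987.

M. C. Golumbic. "Trivially perfect graphs." Discrete Mathematics, 1978.

H. Guo, K. Patton and L. Warnke. "Prague dimension of random graphs." Combinatorica, 2023.

K. Lee and M. Kocaoglu. "RCPC: A sound causal discovery algorithm under orientation unfaithfulness."

C. T. Li. "A pair of Bayesian network structures has undecidable conditional independencies." arXiv:2405.07107, 2024.

L. Lovász. "On the Shannon capacity of a graph." IEEE Transactions on Information Theory, 1979.

J. Pearl. *Probabilistic Reasoning in Intelligent Systems.* Morgan Kaufmann, 1988.

J. Ramsey, P. Spirtes and J. Zhang. "Adjacency-faithfulness and conservative causal inference." UAI, 2006.

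K. Sadeghi. "Faithfulness of probability distributions and graphs." Journal of Machine Learning Research, 2017.

T. Verma and J. Pearl. "Equivalence and synthesis of causal models." UAI, 1990.
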